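# Cycling Iterates and an Asymptotically Sharp Threshold for Analytic Center Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Holder characterized when the perturbed central path of a linear program converges. We ask whether the iterates that follow a convergent path must also converge, and we show that they need not. For every fixed centering parameter $\sigma\in(0,1)$ there are a $\gamma>0$ and a linear program on which the long-step primal-dual method stays in the neighborhood $x_is_i\ge\gamma\mu$, takes full Newton steps, and drives the duality gap to zero, while its primal iterates have several cluster points. This occurs, for instance, with $\sigma=0.1$ and $\gamma=10^{-3}$. In the other direction, the iterates converge to the analytic center of the optimal set if $\gamma\ge\sigma(1+\ln(1/\sigma))$. This result assumes Slater's condition, common primal and dual steps bounded away from zero, a vanishing gap, and a convergent ratio of infeasibility to gap. The bound is asymptotically exact: as $\sigma\downarrow0$, there are cycles with $\gamma=(1-o(1))\,\sigma\ln(1/\sigma)$. The cycles are in exact arithmetic, and we do not claim that they are attracting.

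**Keywords:** Interior Point Methods, Iteration Sequence, Wide Neighborhood, Analytic Center, Linear Programming

## 1 Introduction

A path-following algorithm generates two sequences: the points of a central path at which it aims, and the iterates that it computes. Holder [9], extending work with Sturm and Zhang [10], determined when the first sequence converges for infeasible-interior-point methods. The natural strengthening is that the second sequence converges with it. This paper shows how far that strengthening is true.

Consider the linear programs

$$\min\{cx: Ax=b,\ x\ge0\}\quad\text{and}\quad\max\{yb: yA+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank, and $y$, $s$, $c$ are row vectors. Every linear program in this paper satisfies Slater's condition, meaning that there are feasible points with $x>0$ and $s>0$. We write $e$ for a vector of ones and $(B|N)$ for the optimal partition. The *central solution* $(x^*,y^*,s^*)$ consists of the analytic centers of the two optimal sets. In particular, $x^*$ is the only optimal solution with $x_B>0$ and $(1/x_i)_{i\in B}\in\operatorname{row}(A_B)$. The primal point of the central path with parameter $\mu$ is $x(\mu,b,c)$.

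A starting point with $x^0>0$ and $s^0>0$ has residuals $r_b=Ax^0-b$ and $r_c=y^0A+s^0-c$. The path perturbed by these residuals behaves as follows.

**Theorem 1.1 (Holder [9, Theorems 3.1 and 3.2])** *Let $\mu_k\downarrow0$ and $\tau_k\downarrow0$. If $(r_c)_B\notin\operatorname{row}(A_B)$, then $x(\mu_k,b+\tau_kr_b,c+\tau_kr_c)$ converges exactly when $\mu_k/\tau_k$ converges in $[0,\infty]$. If $(r_c)_B\in\operatorname{row}(A_B)$, or if $\tau_k/\mu_k\to0$, it converges to $x^*$.*

The iterates that we study are those of the primal-dual method [11, 12, 15]. Fix $\sigma\in(0,1)$, put $\mu_k=s^kx^k/n$, and let $(\Delta x,\Delta y,\Delta s)$ be the unique solution of

$$A\Delta x=b-Ax^k,\qquad \Delta yA+\Delta s=c-y^kA-s^k,\qquad s_i^k\Delta x_i+x_i^k\Delta s_i=\sigma\mu_k-x_i^ks_i^k. \tag{1}$$

A *run* is a sequence with $x^k>0$ and $s^k>0$ in which each iterate is obtained from its predecessor by a step $\alpha_k\in(0,1]$ in this direction. The residuals of the $k$th iterate are $\tau_kr_b$ and $\tau_kr_c$, where $\tau_k=\prod_{j<k}(1-\alpha_j)$.

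**Definition 1.1** *For $\gamma\in(0,1)$, a run is $\gamma$-regular if*

1. *$x_i^ks_i^k\ge\gamma\mu_k$ for all $i$ and $k$,*
2. *$\inf_k\alpha_k>0$ and $\mu_k\to0$, and*
3. *$\tau_k/\mu_k$ has a finite limit.*

The first condition defines the wide neighborhood, and the second is supplied by the standard analysis of long-step methods [15, Chapters 5 and 6]. The third is the criterion of Theorem 1.1, with the usual requirement that the infeasibility be $O(\mu_k)$. It is automatic if the start is feasible or if some step has length one.

Let $\gamma^*(\sigma)$ be the supremum of the $\gamma$ for which some linear program has a $\gamma$-regular run that does not converge. We prove three results about it.

- Every $\gamma$-regular run with $\gamma\ge\sigma(1+\ln(1/\sigma))$ converges to the central solution (Theorem 3.1).
- We have $\gamma^*(\sigma)>0$ for every $\sigma$. Indeed, the iterates can trace any periodic sequence in a small cube, with $\gamma$ depending on $\sigma$ and the period (Theorem 4.1). Example 4.1 shows that $\gamma^*(0.1)>10^{-3}$.
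- The first bound has the right leading term (Theorem 5.1):

$$\lim_{\sigma\downarrow0}\frac{\gamma^*(\sigma)}{\sigma\ln(1/\sigma)}=1 .$$

All of our counterexamples obey the longest-step rule. After a scaling of the variables, they start from $x^0=s^0=e$.

The earlier results on the iterates of which we are aware are positive ones. Güler and Ye [6] show that cluster points in the wide neighborhood are strictly complementary, and Haeser, Hinder, and Ye [7] study related properties of infeasible methods. Tapia, Zhang, and Ye [14] obtain convergence when the centering parameters tend to zero R-linearly. Gonzaga and Tapia [3] and Bonnans and Gonzaga [1] obtain convergence in narrow neighborhoods by viewing the method as a centering process on the optimal face, a viewpoint that we borrow in Section 3. González-Lima, Tapia, and Potra [4] reach the analytic center by shrinking the neighborhood. The known failures in [8, 13] concern primal affine scaling, which has no centering term. We know of no previous example in which the iterates of (1) fail to converge on a regular run.

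Two ingredients of our constructions have precedents. Goujaud, Taylor, and Dieuleveut [5] fit an objective function to a cyclically symmetric orbit of the heavy-ball method, and Deza, Nematollahi, and Terlaky [2] use repeated constraints as weights.

## 2 Preliminary Results

We first collect estimates for regular runs, most of which are standard. We then reduce the construction of a cycle to a problem about scalar sequences.

**Lemma 2.1** *A $\gamma$-regular run is bounded and has the following properties.*

1. *The components of $x_B^k$ and $s_N^k$ are $\Theta(1)$, and those of $x_N^k$ and $s_B^k$ are $\Theta(\mu_k)$.*
2. *The ratios $\Delta x_i/x_i^k$ and $\Delta s_i/s_i^k$ are $O(1)$.*
3. *We have $\tau_k/\mu_k\to0$ and $\mu_{k+1}/\mu_k=1-\alpha_k+\alpha_k\sigma+o(1)$. In particular, $\sum_k\mu_k<\infty$.*

**Proof:** For a feasible $(\hat x,\hat y,\hat s)$, the vector $x^k-\tau_kx^0-(1-\tau_k)\hat x$ is in $\operatorname{null}(A)$, and $s^k-\tau_ks^0-(1-\tau_k)\hat s$ is in $\operatorname{row}(A)$. Their orthogonality gives

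$$(1-\tau_k)(\hat sx^k+s^k\hat x)\le n\mu_k+\hat s\hat x+O(\tau_k).$$

Choosing a strictly feasible point shows that the run is bounded. Choosing the central solution shows that $x_N^k$ and $s_B^k$ are $O(\mu_k)$. The neighborhood condition then gives the first statement.

The two ratios in the second statement exceed $-1/\alpha_k$, and by (1) their sum is at most $1/\gamma$. So both are bounded.

For the third statement, put $\phi_k=(y^kr_b-r_cx^k)/n$, which is bounded. From (1) we have $\Delta s\Delta x=\tau_k(\Delta y\,r_b-r_c\Delta x)$, and hence

$$\mu_{k+1}=(1-\alpha_k+\alpha_k\sigma)\mu_k+\alpha_k\tau_k(\phi_{k+1}-\phi_k). \tag{2}$$

Suppose that $\tau_k/\mu_k$ has a positive limit, so that $\eta_k=\mu_k/\tau_k\to\eta\in(0,\infty)$. Dividing (2) by $\alpha_k\tau_k$ yields

$$\phi_{k+1}-\phi_k=\frac{1-\alpha_k}{\alpha_k}(\eta_{k+1}-\eta_k)-\sigma\eta_k\to-\sigma\eta .$$

This contradicts the boundedness of $\phi_k$. Thus $\tau_k/\mu_k\to0$, and the rest follows from (2). ■

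Consequently, Theorem 1.1 predicts the limit $x^*$ for every regular run.

**Definition 2.1** *A loop of period $p$ is a pair of positive $p$-periodic scalar sequences $(u_k,z_k)$ such that*

$$z_k(u_{k+1}-u_k)=\sigma(1-u_kz_{k+1})\quad\text{for all }k. \tag{3}$$

*Its level is $\min_ku_kz_k$. Its defect is the vector $E$ with components*

$$E_j=\sum_{k=0}^{p-1}z_{k+j}(u_{k+1}-u_k).$$

Indices are read modulo $p$. Every defect lies in $H=\{E\in\mathbb R^p:\sum_jE_j=0\}$, and (3) gives

$$E_0=\sigma\sum_k(1-u_kz_{k+1}). \tag{4}$$

We can solve (3) for either of the new values:

$$z_{k+1}=\frac1{u_k}+\frac{z_k}{\sigma}\Big(1-\frac{u_{k+1}}{u_k}\Big), \tag{5}$$

$$u_{k+1}=(1-\omega_k)u_k+\frac{\omega_k}{z_{k+1}},\qquad\text{where }\omega_k=\frac{\sigma z_{k+1}}{z_k}. \tag{6}$$

If $z$ is positive and periodic and every $\omega_k$ is less than one, then (6) has a unique periodic solution $u$, and this solution is positive.

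**Lemma 2.2** *Suppose that $M$ loops of period $p$, not necessarily distinct, have level at least $\gamma$ and defects that sum to zero. Then a linear program with $Mp$ variables has a feasible $\gamma$-regular run with unit steps in which the components of $x^k$ are the values $u_{k+i}$, $0\le i<p$, of these loops.*

**Proof:** Index the $n=Mp$ variables by a loop and a shift $i$. Let $x^k$ and $Z^k$ have components $u_{k+i}$ and $z_{k+i}$. Then $Z^l(x^{k+1}-x^k)$ is the sum over the loops of $E_{l-k}$, which is zero.

Choose $A$ so that its null space is spanned by the vectors $x^{k+1}-x^k$, and put $b=Ax^0$ and $c=0$. Each $x^k$ is strictly feasible. Each $s^k=\sigma^kZ^k$ is positive and lies in $\operatorname{row}(A)$, so it is a strictly feasible dual slack.

Summing (3) over all components gives $Z^{k+1}x^k=n$, and hence $Z^{k+1}x^{k+1}=n$. By periodicity, $\mu_k=\sigma^k$ for every $k$. Multiplying (3) by $\sigma^k$ now gives

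$$s_i^k(x_i^{k+1}-x_i^k)+x_i^k(s_i^{k+1}-s_i^k)=\sigma\mu_k-x_i^ks_i^k .$$

So consecutive iterates differ by the solution of (1). ■

The next lemma shows that these runs do not depend on a special step rule, a constant objective, or a badly centered start.

**Lemma 2.3** *The program in Lemma 2.2 can be given a nonconstant objective by adding one variable. After a positive scaling of the variables, the run can be preceded by a unit step from $(e,0,e)$. Every step is the longest one in $[0,1]$ along which $x_is_i\ge\gamma\mu$.*

**Proof:** Add a variable with cost one and a zero column, and let $x^k_{n+1}=\sigma^k$ and $s^k_{n+1}=1$. This preserves both $\mu_k$ and (1).

Let $(x,s)$ be the first point of the run. For large $\zeta$ there are $d_i>0$ with $d_ix_i+s_i/d_i=(1+\sigma)\zeta$. The change of variables $x_i\mapsto d_ix_i/\zeta$, $s_i\mapsto s_i/(d_i\zeta)$ maps runs to runs and preserves each ratio $x_is_i/\mu$. The new first point is feasible and satisfies $x_i+s_i=1+\sigma$. By (1), it is the result of a unit step from $(e,0,e)$.

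Lastly, let $F(\alpha)$ be the value of $x_is_i-\gamma\mu$ after a step $\alpha$ from the $k$th iterate. Equation (1) gives

$$F(\alpha)=(1-\alpha)F(0)+\alpha(1-\alpha)(1-\gamma)\sigma\mu_k+\alpha^2F(1),$$

which is nonnegative on $[0,1]$. ■

## 3 Convergence of the Iterates Above the Threshold

This section shows that the logarithmic barrier of the optimal face is monotone, up to summable errors, once $\gamma$ is large enough relative to $\sigma$.

**Theorem 3.1** *If $\gamma\ge\sigma(1+\ln(1/\sigma))$, every $\gamma$-regular run converges to $(x^*,y^*,s^*)$.*

**Proof:** Let $\kappa=\gamma/\sigma>1$. At iteration $k$, put

$$\delta_i=\frac{\Delta x_i}{x_i^k},\qquad w_i=\frac{x_i^ks_i^k}{\sigma\mu_k}\in[\kappa,\,n/\sigma],\qquad a_i=\frac{x_i^{k+1}}{x_i^k}=1+\alpha_k\delta_i .$$

Let $\tilde s=s^k+\Delta s$. Since $c_B=y^*A_B$, equation (1) shows that

$$\tilde s_B\in\operatorname{row}(A_B)\qquad\text{and}\qquad \tilde s_i=\sigma\mu_k\,\frac{1-w_i\delta_i}{x_i^k}. \tag{7}$$

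By Lemma 2.1, $\tilde s_B=\pi A_B$ for some $\pi=O(\mu_k)$, and $A_B\Delta x_B=-\tau_kr_b-A_N\Delta x_N=O(\mu_k)$. Hence $\tilde s_B\Delta x_B=O(\mu_k^2)$, which by (7) means that

$$\sum_{i\in B}\delta_i=\sum_{i\in B}w_i\delta_i^2+O(\mu_k). \tag{8}$$

We next bound how far a component can fall in one step. From (1),

$$s_i^{k+1}/s_i^k=2-a_i-\alpha_k(1-1/w_i)\le2 .$$

So $\gamma\mu_{k+1}\le x_i^{k+1}s_i^{k+1}\le2a_iw_i\sigma\mu_k$. Lemma 2.1 gives $\mu_{k+1}\ge(\sigma-o(1))\mu_k$, and therefore, for large $k$,

$$a_i\ge\frac{\gamma}{2.2\,w_i}. \tag{9}$$

The right-hand side of (9) is less than $1/2$. Define

$$\psi(a)=\int_0^1\frac{t\,dt}{1+t(a-1)},\qquad\text{so that}\qquad \ln a=(a-1)-(a-1)^2\psi(a).$$

The function $\psi$ is positive and decreasing. For $0<a\le1/2$, expansion in powers of $1-a$ gives

$$\psi(a)-\ln\frac1a=\frac12-\sum_{j\ge1}\frac{2(1-a)^j}{j(j+2)}\le\frac16 .$$

Since $w-\ln w$ increases for $w\ge1$, we obtain from (9) that

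$$w_i-\psi(a_i)\ge\kappa-\ln\frac{2.2\,\kappa}{\gamma}-\frac16\ge1-\ln2.2-\frac16>\frac1{25}.$$

Let $\Phi_k=\sum_{i\in B}\ln x_i^k$. Using (8) and $\alpha_k\le1$, we have for large $k$ that

$$\Phi_{k+1}-\Phi_k=\sum_{i\in B}\big(\alpha_k\delta_i-\alpha_k^2\delta_i^2\psi(a_i)\big)\ge\frac{\alpha_k}{25}\sum_{i\in B}\delta_i^2-O(\mu_k).$$

The sequence $\Phi_k$ is bounded, $\sum_k\mu_k$ is finite, and $\inf_k\alpha_k>0$. Thus $\delta_B\to0$.

Every cluster point $x$ of $x^k$ is optimal and has $x_B>0$. Dividing (7) by $\sigma\mu_k$ and passing to the limit shows that $(1/x_i)_{i\in B}\in\operatorname{row}(A_B)$. So $x=x^*$.

The method and the hypotheses are unchanged if we exchange $x$ with $s$, $\operatorname{null}(A)$ with $\operatorname{row}(A)$, and $B$ with $N$. Hence $s^k\to s^*$, and the full row rank of $A$ gives $y^k\to y^*$. ■

## 4 Cycles for Every Centering Parameter

By Lemma 2.2, a cycle exists whenever the defects of some nonconstant loops cancel. We begin with two examples and then treat every $\sigma$.

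**Example 4.1** Let $\sigma=0.1$. Substitution in (3) shows that each row of Table 1 is a loop of period four.

| $(u_0,u_1,u_2,u_3)$ | $(z_0,z_1,z_2,z_3)$ | $E_0$ | $E_1$ | $E_2$ |
|---|---|---|---|---|
| $(1,\ 0.02,\ 0.02925,\ 1)$ | $(1,\ 10.8,\ 0.05,\ 4117/234)$ | $-0.8316$ | $6.4959$ | $1.0845$ |
| $(1,\ 1.099,\ 10,\ 1)$ | $(1,\ 0.01,\ 0.1,\ 1)$ | $-0.7120$ | $-8.1089$ | $-0.0891$ |
| $(1,\ 1.095,\ 3,\ 1)$ | $(1,\ 0.05,\ 19/438,\ 409/657)$ | $0.1035$ | $-1.1577$ | $-0.8100$ |
| $(1,\ 1.09,\ 1,\ 1.09)$ | $(1,\ 0.1,\ 1,\ 0.1)$ | $0.1620$ | $-0.1620$ | $0.1620$ |

Table 1: Four loops for $\sigma=0.1$. The loops are exact, and the defects are rounded.

The four defects are rational and span the three-dimensional space $H$. So they satisfy a rational linear relation that is unique up to scale. To two decimals its coefficients are $1$, $0.36$, $2.34$, and $5.23$, all of which are positive. Clearing denominators gives multiplicities for which the defects sum to zero.

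The least level in the table is $0.0014625$. Lemma 2.2 therefore gives a rational linear program on which the long-step method with $\sigma=0.1$ and $\gamma=10^{-3}$ has four cluster points.

**Example 4.2** For all sufficiently small $\sigma$, eight variables suffice. We look for two loops

$$u=(1,7,u_2,u_3),\quad z=(\sigma\zeta_0,z_1,\sigma\zeta_2,z_3)\qquad\text{and}\qquad u'=(1,2,u_2',u_3'),\quad z'=(\sigma\zeta_0',\sigma\zeta_1',z_2',z_3').$$

Cancel $\sigma$ from the four equations (3) that have a $\zeta$ on the left. At $\sigma=0$ the eight equations have the solution

$$u_2=7,\quad u_3=u_2'=u_3'=1,\quad \zeta_0=\frac{1-z_1}6,\quad \zeta_2=\frac{7z_3-1}6,\quad \zeta_0'=1,\quad \zeta_1'=2z_2'-1 .$$

For positive $(z_1,z_3,z_2',z_3')$, the Jacobian in these eight unknowns is triangular after reordering and is nonsingular. So the unknowns are smooth functions of $(\sigma,z_1,z_3,z_2',z_3')$ near $\sigma=0$.

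Let $E$ be the sum of the two defects. By (4), the map $(E_0/\sigma,E_1,E_2)$ is smooth as well, and at $\sigma=0$ it equals

$$\big(8-z_1-7z_3-2z_2'-z_3',\ \ 6z_1-6z_3-z_2',\ \ z_2'-z_3'\big).$$

This affine map has rank three. It vanishes at $(z_1,z_3,z_2',z_3')=(13/24,5/24,2,2)$, where every $\zeta$ is positive. The implicit function theorem gives two loops with cancelling defects for each small $\sigma>0$.

For general $\sigma$ we show that the defects generate all of $H$. Let $\mathbf 1_j$ be the $j$th unit vector of $\mathbb R^p$, and put $f_j=\mathbf 1_{j+1}-\mathbf 1_j$. The $f_j$ span $H$, and their only linear relation is $\sum_jf_j=0$. The defect of a loop can be written as

$$E=\sum_{j,k}z_{k+j}u_k\,f_j. \tag{10}$$

**Lemma 4.1** *If $p$ is even, some loop of level at least $1/2$ has a defect that is a positive multiple of $\chi=\sum_j(-1)^j\mathbf 1_j$.*

**Proof:** Let $z$ alternate between $z_0=1$ and $z_1=(1+\sigma)/2$. Both weights in (6) are in $(0,1)$, so $u$ has period two and $1<u_0<u_1<1/z_1$. The defect is $\frac p2(1-z_1)(u_1-u_0)\chi$. ■

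**Lemma 4.2** *Let $p\ge8$. The vectors $f_2,\dots,f_{p-2}$, together with*

$$g=f_0+f_{-1}+\sigma f_{-2}+\sigma f_{-3}\qquad\text{and}\qquad g'=f_1+\sigma f_0+\sigma^2f_{-2},$$

*form a basis of $H$. Each is a limit of positive multiples of defects of loops with $u_{p-1}=u_p$.*

**Proof:** Modulo $f_2,\dots,f_{p-2}$ we have $g\equiv-f_1$ and $g'\equiv f_1+\sigma f_0$. So the vectors form a basis.

We build loops by prescribing one of $u_{k+1}$ and $z_{k+1}$ at each step and computing the other from (5) or (6). The computed value is positive whenever the prescribed variable does not increase. Also, $u_{k+1}=u_k$ forces $z_{k+1}=1/u_k$, which closes each loop below. Let $t\to\infty$.

Fix $2\le i\le p-2$ and start from $(u_0,z_0)=(1/t,t)$. Prescribe $z_k=1$ for $1\le k\le i-2$, and $z_{i-1}=z_i=1/t$. By (6), $u_k=O(1)$ for $k<i$, and $u_i=\sigma t+O(1)$. Next prescribe $u_k=1$ for $i<k\le p-2$, and $u_{p-1}=u_p=1/t$. By (5), $z_k=O(1)$ for $i<k<p$, and $z_p=t$. We have a loop, and (10) gives $E/t^2\to\sigma f_{-i}$.

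For $g$ and $g'$, start from $(1,1)$ and prescribe $z_3$ and every $u_k$ other than $u_3$, as follows.

| $k$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6,\dots,p$ |
|---|---|---|---|---|---|---|
| $u_k$ | $1/(\sigma t)$ | $t^{-2}$ | $\sim1/t$ | $t$ | $t$, or $1$ | $1$ |
| $z_k$ | $O(1)$ | $\sim\sigma t$ | $t^{-2}$ | $\sim t$ | $1/t$, or $\sim t/\sigma$ | $O(1)$ |

The only prescribed increase is from $u_3$ to $u_4$, and there (5) gives $z_4=1/u_3+O(1)>0$. Since $z_p=1$, both choices of $u_5$ give loops. By (10), $E/t^2$ tends to $g$ for the first choice and to $g'/\sigma$ for the second. ■

Lemma 2.2 needs integer multiplicities. The next result provides them.

**Lemma 4.3** *Let $p\ge8$ and $\gamma<1$. If the defects of the loops of period $p$ and level at least $\gamma$ generate $H$ as a convex cone, then every element of $H$ is a finite sum of such defects.*

**Proof:** Let $S$ be the set of finite sums of these defects. For positive $u$ with $\prod_k(u_k-u_{k+1})\ne\sigma^p\prod_ku_k$, equation (5) has a unique periodic solution $z$. So the formula for the defect defines a rational function $E(u)$. On a small open ball $U$ about $e$, the solutions are loops of level at least $\gamma$, and $E(e)=0$.

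Suppose that a linear functional on $H$ annihilates the range of the derivative of $E$ at every point of $U$. It then vanishes on $E(U)$, and by rationality it vanishes on $E(u)$ wherever this is defined. This includes every loop with $u_{p-1}=u_p$, so the functional is zero by Lemma 4.2.

Hence there are $u^1,\dots,u^r\in U$ at which the ranges of the derivatives together span $H$. The map $E(u^1)+\dots+E(u^r)$ is a submersion there, and so $S$ contains a ball of $H$. Since $S$ is closed under addition, it contains balls of every radius.

Finitely many of the defects generate $H$ as a cone. Rounding their coefficients shows that every point of $H$ is within a fixed distance $R$ of $S$. Adding to $S$ a ball in $S$ of radius greater than $R$ gives all of $H$. ■

**Theorem 4.1** *Let $\sigma\in(0,1)$, and let $\xi^k$ be any periodic sequence in $[1,1+\sigma/4]^d$. There is a linear program with a feasible $\gamma$-regular run of unit steps such that $(x_1^k,\dots,x_d^k)=\xi^k$ for all $k$. The number $\gamma>0$ depends only on $\sigma$ and the period. In particular, $\gamma^*(\sigma)>0$.*

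**Proof:** Let $p\ge8$ be an even multiple of the period. Since $\chi=-\sum_{j\text{ even}}f_j$ and $\sum_jf_j=0$,

$$-\sigma\chi=(1+\sigma)\sum_{j\text{ even}}f_j+\sum_{j\text{ odd}}f_j=g+g'+\sum_{j=2}^{p-2}\beta_jf_j .$$

Here $\beta_{p-2}=1-\sigma^2$, $\beta_{p-3}=1-\sigma$, and every other $\beta_j$ is $1$ or $1+\sigma$.

By Lemmas 4.1 and 4.2, the closure of the convex cone generated by all defects contains a basis of $H$. It also contains $\chi$, whose coordinates in that basis are all negative. So this closure is $H$, and by convexity the cone itself is $H$. Choose finitely many loops whose defects generate it, and choose $\gamma\in(0,1/3)$ below their levels.

Now let $u$ be one component of $\xi$. The coefficient of $z_k$ in (5) has absolute value at most $1/4$. So there is a periodic solution with $|z_k|\le4/3$, and then $z_k\ge4/5-1/3>1/3$. Each component of $\xi$ thus belongs to a loop of level at least $\gamma$.

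Lemma 4.3 supplies further loops that cancel the sum of these $d$ defects, and Lemma 2.2 completes the proof. ■

## 5 Sharpness of the Threshold

We now show that the leading term in Theorem 3.1 cannot be reduced. The logarithm has a simple source. In one step a component can fall by a factor of nearly $\sigma$, which subtracts only about $\gamma/\sigma$ from $E_1$. Climbing back adds nearly $\ln(1/\sigma)$. The main work is to show that the other components of the defect can be cancelled at negligible cost.

Fix $q\in(0,1)$, and put

$$L=\ln(1/\sigma),\qquad \kappa=q^3L,\qquad \gamma=\kappa\sigma .$$

Choose an odd integer $h\ge3$ and $\beta\in(0,1)$ with $\beta(1-2^{1-h})=q$. Define

$$K_i=\sigma^{-(1-2^{1-i})}\quad(1\le i\le h),\qquad K_i=K_h\quad(i>h).$$

Then $K_1=1$ and $K_h^\beta=\sigma^{-q}$. For $i,l\ge1$ with $i+l\le h$, comparing exponents gives

$$\frac{\sigma K_{i+1}}{K_i}=\frac1{K_{i+1}}\le\sqrt\sigma\qquad\text{and}\qquad \frac{K_{i+l}}{K_{i+1}}\le K_l. \tag{11}$$

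Throughout this section $\sigma$ is sufficiently small, and implied constants depend only on $q$ and $h$. We write $\tilde O(X)$ for a quantity whose absolute value is at most $L^{O(1)}X$.

**Lemma 5.1** *There is a loop of even period $p=\Theta(L^2)$ and level at least $\gamma$ such that $E_1\ge1$ and*

$$E_0=\tilde O(\sigma),\qquad E_l=\tilde O(K_l^\beta)\quad(1\le l<p). \tag{12}$$

**Proof:** Put $v_k=u_kz_k$, $a_k=u_{k+1}/u_k$, and $Q_k=u_kz_{k+1}$. Loops correspond to positive periodic solutions of

$$v_k(a_k-1)=\sigma(1-Q_k),\qquad v_{k+1}=a_kQ_k,\qquad \prod_ka_k=1 .$$

We use three kinds of step.

- A *climb* starts at $v_k=\gamma$ and has $Q_k=q$ and $a_k=1+(1-q)/\kappa$. It ends with $v_{k+1}\in[q,1]$.
- A *reset* goes from any $v_k\ge\gamma$ to $v_{k+1}=\gamma$. Its factor $a_k$ is the larger root of $v_ka^2-(v_k+\sigma)a+\sigma\gamma$. This root lies in $(1,1+\sigma/v_k)$ and is continuous in $v_k$.
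- A *drop* starts at $v_k=\gamma$ and has $a_k=\theta\in[\gamma,1)$ and $Q_k=1+\kappa(1-\theta)$. It ends with $v_{k+1}\in[\theta,(1+\kappa)\theta]$.

Let $T$ be the least integer with $(1+(1-q)/\kappa)^T\ge\sigma^{-q}$, so that $T=\Theta(L^2)$. Take $T$ climbs, each followed by a reset, then one drop, and then $h$ resets. The number of steps, $p=2T+1+h$, is even.

The product $P$ of the first $2T$ factors lies in $[\sigma^{-q},2\sigma^{-q}]$. The product of the last $h$ factors lies in $(1,2)$ and is continuous in $\theta$. Since $1/(2P)\ge\sigma^q/4\ge\gamma$, some admissible $\theta\in[1/(2P),1/P]$ makes the total product one. This gives a loop with $\gamma\le v_k\le1$ for all $k$.

The resets contribute positively to $E_1=\sum_kQ_k(a_k-1)$. Using $a-1\ge\ln a$ for the climbs, we get

$$E_1\ge q^2L-(1+\kappa)\ge1 .$$

The bound on $E_0$ follows from (4). For the other components, note that

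$$|z_{k+l}(u_{k+1}-u_k)|\le v_{k+l}\,\frac{\max(u_k,u_{k+1})}{u_{k+l}} .$$

Since $u$ increases except at the drop, the fraction is at most $1/\theta\le4K_h^\beta$. This proves (12) for $l\ge h$.

Let $l<h$. If the drop is not among the steps $k,\dots,k+l-1$, the fraction is at most one. If it is, then $v_{k+l}\le(1+\kappa)\theta$. In both cases the term is at most $1+\kappa$, and (12) follows. ■

The period $p$ is now fixed. The next lemma gives a loop with the opposite sign of $E_1$, and loops that move the other components of the defect in either direction.

**Lemma 5.2** *There are loops of period $p$ and level at least $\gamma$ of the following two kinds.*

1. *One loop satisfies (12) and $E_1\le-1/(8\kappa)$.*
2. *Let $j\ge2$, $j+2\le j'\le p-1$, and $r=\min(j,h)$. For either choice of sign, there are a loop and a number $M=\Theta(K_r/\kappa)$ such that $E_0=-\Theta(\sigma K_r)$ and*

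$$E_l=\pm M(\mathbf 1_j-\mathbf 1_{j'})_l+\tilde O\big(\min(K_l,K_{r-1})\big)\qquad(1\le l<p).$$

**Proof:** We use one construction for both parts, taking $j=r=1$ and $j'=p-1$ for the first. Put $m=p+j-j'$, so that $j<m\le p-2$. For $\zeta\in\{1/2,2\}$, define

$$z_0=z_m=2\gamma,\qquad z_k=\zeta K_{\max(1,\,k-j+r)}\quad(1\le k\le j),\qquad z_k=1\quad\text{otherwise}.$$

We call $k=j-r+i$, for $1\le i<r$, the $i$th *ramp step*. It takes $z$ from $\zeta K_i$ to $\zeta K_{i+1}$.

Let $\eta=1/(2\kappa)$. The weights in (6) are $\omega_0=\eta\zeta$ and $\omega_m=\eta$. By (11), the weight of the $i$th ramp step is $1/K_{i+1}$. Every other weight is at most $2\sigma$. So (6) defines a loop, with increments

$$D_k=u_{k+1}-u_k=\sigma/z_k-\omega_ku_k .$$

Over one period, $\sum_k\omega_ku_k=\sum_k\sigma/z_k\le2\eta+2p\sigma\le3\eta$. It follows that $u_m\le3$ and that $\max u-\min u\le3\eta$.

Therefore $D_k=O(1/K_{i+1})$ at the $i$th ramp step, and $D_k=O(\sigma)$ at every other $k\notin\{0,m\}$. The increments sum to zero, so

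$$D_0+D_m=\eta(1-\zeta u_0)+\eta(1-u_m)=O(\sqrt\sigma). \tag{13}$$

Hence $u_k=2/(1+\zeta)+o(1)\ge1/2$ for all $k$, and the level is at least $\gamma$. Moreover, $D_0=(\pm1/3+o(1))\eta$, with the positive sign for $\zeta=1/2$ and the negative sign for $\zeta=2$.

For the first part, take $\zeta=2$. All values of $u$ and $z$ are $O(1)$, so (12) holds by (4). From (13),

$$E_1=2D_0+D_m+O(p\sigma)=(-1/3+o(1))\eta\le-1/(8\kappa).$$

For the second part, we have $r\ge2$, and (4) gives $E_0=-\Theta(\sigma K_r)$. The component $E_j$ contains the term $z_jD_0$, whose absolute value we call $M$. The component $E_{j'}$ contains $z_jD_m$. By (13) and (11), this equals $-z_jD_0+O(K_{r-1})$.

It remains to show that every other term $z_{k+l}D_k$ with $1\le l<p$ is $O(\min(K_l,K_{r-1}))$. There are three cases.

*Case 1: $k\in\{0,m\}$.* Here $|D_k|\le1$. We have $z_{k+l}\le2K_{r-1}$, because $k+l\not\equiv j$. If the residue of $k+l$ lies in $\{1,\dots,j\}$, then it is at most $l$, so $z_{k+l}\le2K_l$. Otherwise $z_{k+l}\le1$.

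*Case 2: $k$ is the $i$th ramp step.* Let $l'=\min(l,r-i)$, so that $z_{k+l}\le2K_{i+l'}$. By (11), the term is $O(K_{i+l'}/K_{i+1})=O(K_{l'})$, and $l'\le\min(l,r-1)$.

*Case 3: any other $k$.* The term is $O(\sigma K_h)=O(1)$. ■

**Theorem 5.1** *For every $q\in(0,1)$ and all sufficiently small $\sigma$, some linear program has a feasible run of unit steps that is $\gamma$-regular for $\gamma=q^3\sigma\ln(1/\sigma)$, and whose primal iterates are periodic and not constant. Consequently,*

$$\gamma^*(\sigma)=(1+o(1))\,\sigma\ln(1/\sigma)\qquad\text{as }\sigma\downarrow0 .$$

**Proof:** We show that the defects of the loops of period $p$ and level at least $\gamma$ generate $H$ as a convex cone. If they do not, there is a nonconstant $\lambda\in\mathbb R^p$ with $\lambda E\le0$ for every such defect. After adding a constant to all components, we may assume that $\lambda_{p-1}=0$. Put

$$\Lambda=\max_{1\le l<p}K_l^\beta|\lambda_l|\qquad\text{and}\qquad \lambda_0^-=\max(-\lambda_0,0).$$

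Lemma 4.1 gives $\lambda\chi\le0$, and so $\lambda_0\le p\Lambda$.

Take a loop from the second part of Lemma 5.2, with the sign chosen so that its main term contributes $M|\lambda_j-\lambda_{j'}|$ to $\lambda E$. Since $\min(K_l,K_{r-1})\le K_l^\beta K_{r-1}^{1-\beta}$, the error terms contribute $\tilde O(K_{r-1}^{1-\beta}\Lambda)$. Since $E_0$ is negative and $O(1)$, we also have $\lambda_0E_0\ge\lambda_0^-|E_0|-O(p\Lambda)$. The inequality $\lambda E\le0$ therefore implies

$$K_r|\lambda_j-\lambda_{j'}|+\sigma K_r\lambda_0^-=\tilde O\big(K_{r-1}^{1-\beta}\Lambda\big).$$

Let $\varepsilon=(1-\beta)2^{1-h}$. We have $K_j=K_r$ and $K_{r-1}/K_r\le\sigma^{2^{1-h}}$. Dividing by $K_r^{1-\beta}$, and using $\lambda_0\le p\Lambda$ once more, gives

$$K_j^\beta|\lambda_j-\lambda_{j'}|=\tilde O(\sigma^\varepsilon\Lambda)\qquad\text{and}\qquad \sigma|\lambda_0|=\tilde O(\sigma^\varepsilon\Lambda). \tag{14}$$

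Apply (14) with $j'=p-1$ for $2\le j\le p-3$, and then with $(j,j')=(p-4,p-2)$. Since $K_{p-4}=K_{p-2}=K_h$, we obtain

$$K_l^\beta|\lambda_l|=\tilde O(\sigma^\varepsilon\Lambda)\qquad(2\le l<p). \tag{15}$$

If $\Lambda$ were zero, (14) would give $\lambda=0$. So $\Lambda>0$, and (15) shows that $\Lambda=|\lambda_1|$ for small $\sigma$.

By (14) and (15), every loop that satisfies (12) has

$$\lambda E=\lambda_1E_1+\tilde O(\sigma^\varepsilon|\lambda_1|).$$

If $\lambda_1>0$, this is positive for the loop of Lemma 5.1. If $\lambda_1<0$, it is positive for the first loop of Lemma 5.2. Both cases contradict $\lambda E\le0$, so the cone is $H$.

By Lemma 4.3, finitely many loops of level at least $\gamma$ cancel the defect of the loop in Lemma 5.1. That loop is not constant, and Lemma 2.2 gives the required run.

We have shown that $\gamma^*(\sigma)\ge q^3\sigma L$ for small $\sigma$, while Theorem 3.1 gives $\gamma^*(\sigma)\le\sigma(1+L)$. Letting $q\uparrow1$ completes the proof. ■

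## 6 Conclusions and Future Research

Convergence of the perturbed central path does not imply convergence of the iterates that follow it, even when the perturbation vanishes after one step. For regular runs the implication holds if $\gamma\ge\sigma(1+\ln(1/\sigma))$, and the leading term of this bound is exact as $\sigma\downarrow0$. With $\gamma=10^{-3}$, for example, regular runs converge if $\sigma\le9\times10^{-5}$, and they can cycle if $\sigma=0.1$.

Several questions remain. We have not determined $\gamma^*(\sigma)$ for any fixed $\sigma$, and Theorem 5.1 gives no bound on the number of variables. We do not know whether a cycle can attract an open set of starting points, or whether a regular run can have infinitely many cluster points. Finally, Theorem 3.1 does not cover unequal primal and dual steps, or runs in which $\tau_k/\mu_k$ oscillates. In the latter case, Theorem 1.1 shows that the path itself may fail to converge.
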